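\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Sharp Limits on the Optimality of the Current Optimum\\
in Robust Optimization Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust Optimization Over Time (ROOT), a solution is judged by how long it
stays acceptable while the optimum moves. Novoa-Hern\'andez recently showed
that, under isotropic Gaussian dynamics, the current optimum has the largest
expected survival time. We determine how far this conclusion extends to other
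random walks, by finding the largest factor by which another deployment can
outlive the current optimum in expectation.

For isotropic steps and a spherical acceptance region, we identify the exact
factor in every dimension \(d\). Steps of a fixed length just above the
tolerance are extremal. The factor is \(2\) for \(d=1\), is
\(\sec\frac12+\tan\frac12\) for \(d=3\), and tends to \(3/2\) exponentially
fast. For symmetric steps the exact factor is \(2\), for every symmetric
convex acceptance region. For arbitrary steps, the worst factor over such
regions is \(\Theta(d/\log d)\). The lower bound is an explicit construction
whose steps have the same mean and covariance as in the Gaussian model. The
same factors give the worst-case excess in long-run redeployments over the
best causal policy. The proof also shows that doubling a ball in a
\(d\)-dimensional normed space multiplies the mean exit time of a random walk
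by at most \(O(d/\log d)\), and that this order is optimal.
\end{abstract}

\noindent\textbf{Keywords:} robust optimization over time \(\cdot\) survival
time \(\cdot\) first-exit time \(\cdot\) isotropic random walk \(\cdot\)
convex body \(\cdot\) sharp constants

\section{Introduction}\label{sec:introduction}

When an objective function changes repeatedly and replacing a solution is
costly, it makes sense to keep a solution for as long as its quality is
tolerable. \emph{Robust Optimization Over Time} (ROOT) formalizes this view
\citep{yu2010,yazdani2024}, and the \emph{survival time} of \citet{fu2015}
measures the resulting lifetime. Searching for robust solutions is worthwhile
only if some solution lasts appreciably longer than the current optimum.

\citet{novoa2026} studied survival time when the optimum performs an isotropic
Gaussian random walk and the acceptance region is a ball. Besides bounding the
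expected lifetime, that paper deduces from the inequality of
\citet{anderson1955} that no deployment outlives the current optimum. It also
suggests that other dynamics may behave differently. Anderson's inequality
needs unimodality, which fails for some of the most familiar dynamics in the
field: the moving peaks benchmarks shift each peak by a fixed length in a
random direction \citep{branke1999,adam2019}. This leads to a quantitative
question: \emph{by what factor can the best deployment outlive the current
optimum?}

The closest results come from the theory of exit times. \citet{pruitt1981}
estimated the mean exit time of an arbitrary random walk from a Euclidean ball
up to constants, and \citet{griffin2010} showed that these constants can be
chosen independently of the dimension. This bounds our factor by an
unspecified constant for Euclidean balls. Combined with John's ellipsoid
theorem, it gives \(O(d)\) for other symmetric convex regions. Griffin also
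proved that Pruitt's estimates hold in a Banach space only if it is isomorphic
to a Hilbert space, and noted that a substitute exists whenever the mean exit
times at radii \(r\) and \(2r\) are comparable. \citet{bogdan2015} describe
the dependence on the starting point for classes of isotropic L\'evy
processes, again up to constants. For adversarial paths, resetting to the
current value has no bounded competitive ratio \citep{yi2012,usami2026}. We
know of no earlier sharp bound on the factor for random walks outside the
cases where unimodality makes it one.

This paper gives sharp answers under three assumptions on the steps. For
isotropic steps and a ball, the worst factor is a constant \(C_d\to3/2\),
which we identify exactly. For symmetric steps it is exactly \(2\), whatever
the symmetric convex region. For arbitrary steps and regions it is
\(\Theta(d/\log d)\), even among steps with mean zero and covariance
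\(\sigma^2I_d\). The last result also determines, up to an absolute constant,
the worst ratio between the mean exit times at radii \(2r\) and \(r\) in
dimension \(d\).

Section~\ref{sec:model} sets up the model and proves two reductions.
Section~\ref{sec:results} contains the bounds and the extremal examples.
Section~\ref{sec:deployment} applies them to repeated deployment, and
Section~\ref{sec:conclusion} states what remains open.

\section{Deployment model with general dynamics}\label{sec:model}

We keep the first-exit formulation of \citet{novoa2026}, but let the step law
and the shape of the acceptance region vary. After defining the quantity of
interest, we reduce its study to walks that leave the region from its centre
in a single step.

\subsection{Survival time and displacement gain}

The optimum in environment \(t\) is \(c_t=c_0+S_t\), where
\(S_t=\xi_1+\dots+\xi_t\). The steps are independent with a common law
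\(\mu\) on \(\R^d\), not concentrated at the origin. The law is
\emph{symmetric} if it is invariant under \(x\mapsto-x\), and \emph{isotropic}
if it is invariant under all orthogonal maps.

A solution \(x\) is acceptable in environment \(t\) if \(c_t-x\in K\). Here
\(K\) is a \emph{symmetric convex body}: a compact convex set with non-empty
interior and \(K=-K\). We write \(\|\cdot\|_K\) for the norm with unit ball
\(K\), and \(|\cdot|\) for the Euclidean norm, whose closed unit ball is
\(B\). The spherical model is the case \(K=B\), with the tolerance scaled to
one.

A deployment with displacement \(y=c_0-x\in K\) has survival time and expected
survival time
\[
 \tau_y=\inf\{t\ge1:y+S_t\notin K\},\qquad u_{\mu,K}(y)=\E[\tau_y].
\]
We set \(u_{\mu,K}=0\) outside \(K\), and omit the subscripts when they are
clear. The \emph{displacement gain} is
\begin{equation}
 G(\mu,K)=\frac{\sup_{y\in K}u_{\mu,K}(y)}{u_{\mu,K}(0)}\ge1.
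 \label{eq:gain}
\end{equation}
It does not change when one invertible linear map is applied to both \(\mu\)
and \(K\). The optimality result of \citet{novoa2026} reads
\(G(\mathcal N(0,\sigma^2I_d),B)=1\), and its proof applies to every centred
Gaussian law and every \(K\).

\subsection{Probabilistic reductions}

We begin with a standard comparison principle.

\begin{lemma}[Comparison]\label{lem:comparison}
The function \(u\) is bounded, and \(u(y)=1+\E[u(y+\xi_1)]\) on \(K\). If a
Borel function \(h\ge0\) vanishes outside \(K\) and satisfies
\(h(y)\ge1+\E[h(y+\xi_1)]\) on \(K\), then \(u\le h\).
\end{lemma}

\begin{proof}
Some linear functional \(g\) has \(\Pr(g(\xi_1)>1)>0\). A fixed number of
consecutive steps with \(g>1\) forces an exit from any point of \(K\), so
\(\tau_y\) has a geometric tail, uniformly in \(y\). The identity is the
Markov property. Induction on \(n\) gives \(\E[\tau_y\wedge n]\le h(y)\).
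\end{proof}

The next lemma treats the whole lifetime of a centred deployment as one step
of a new walk.

\begin{lemma}[Reduction to long steps]\label{lem:long}
Let \(\hat\mu\) be the law of \(S_{\tau_0}\), where \(\tau_0\) is the exit
time from \(K\). Then \(\hat\mu(K)=0\), and every linear map preserving both
\(\mu\) and \(K\) preserves \(\hat\mu\). For every symmetric convex body
\(D\) and every \(y\in D\),
\begin{equation}
 u_{\mu,D}(y)\le u_{\mu,K}(0)\,u_{\hat\mu,D}(y).
 \label{eq:long}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from the definition. Put \(T_0=0\) and
\(T_k=\inf\{t>T_{k-1}:S_t-S_{T_{k-1}}\notin K\}\). By the strong Markov
property, the pairs \((T_k-T_{k-1},S_{T_k}-S_{T_{k-1}})\) are independent
copies of \((\tau_0,S_{\tau_0})\). Hence
\(N=\inf\{k\ge1:y+S_{T_k}\notin D\}\) has mean \(u_{\hat\mu,D}(y)\). The walk
\(y+S_t\) has left \(D\) by time \(T_N\). Since \(\{N\ge k\}\) is independent
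of \(T_k-T_{k-1}\),
\[
 \E[T_N]=\sum_{k\ge1}\Pr(N\ge k)\,\E[\tau_0]=\E[N]\,\E[\tau_0].\qedhere
\]
\end{proof}

For asymmetric laws, a second reduction restores symmetry at the price of
doubling the region.

\begin{lemma}[Random signs]\label{lem:signs}
Let \(\nu\) be the law of \(\pm\xi_1\), with an independent fair sign. Then
\[
 \sup_{y\in K}u_{\mu,K}(y)\le u_{\nu,2K}(0).
\]
\end{lemma}

\begin{proof}
Write \(u=u_{\mu,K}\) and \(M=\sup u\). Start two walkers \(Y,Y'\) at \(y\).
At each time a fair coin selects one of them, which takes a step with law
\(\mu\). Let \(\zeta\) be the first time either walker is outside \(K\). The
difference \(Y-Y'\) is a walk from the origin with step law \(\nu\), and it
lies in \(2K\) before time \(\zeta\). Thus \(\E[\zeta]\le u_{\nu,2K}(0)\).

By Lemma~\ref{lem:comparison}, the process \(u(Y_t)+u(Y'_t)+t\), stopped at
\(\zeta\), is a martingale with bounded increments. At time \(\zeta\), one of
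its first two terms is zero and the other is at most \(M\). Optional stopping
gives \(2u(y)\le M+u_{\nu,2K}(0)\). Take the supremum over \(y\).
\end{proof}

\section{Sharp bounds on the displacement gain}\label{sec:results}

We treat symmetric steps first, since Lemma~\ref{lem:long} settles that case
at once. Isotropic steps require the solution of an extremal problem over the
step length. For arbitrary steps we prove an upper bound by a drift argument
and then match it with a construction.

\subsection{Symmetric dynamics}

As in L\'evy's maximal inequality, the argument pairs each step with its
negative.

\begin{theorem}[Symmetric steps]\label{thm:symmetric}
For every symmetric convex body \(K\), in every dimension,
\[
 \max_{\mu\ \mathrm{symmetric}}G(\mu,K)=2.
\]
\end{theorem}

\begin{proof}
The law \(\hat\mu\) is symmetric and gives no mass to \(K\). If \(x\notin K\),
then \(y+x\) and \(y-x\) cannot both lie in \(K\), because \(x\) is half their
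difference. A walk with step law \(\hat\mu\) therefore survives each step with
conditional probability at most \(1/2\). Hence \(u_{\hat\mu,K}\le2\), and
\eqref{eq:long} gives \(G\le2\).

For equality, take \(\|e\|_K=1\) and steps \(\pm\frac32e\) with equal
probabilities. Then \(u(0)=1\). From either of the points \(\pm\frac34e\), one
step leads to the other point and the opposite step exits. Thus
\(u(\frac34e)=2\).
\end{proof}

Under symmetric dynamics, the current optimum therefore achieves at least half
of the best expected lifetime. No moment assumption is needed.

\subsection{Isotropic dynamics}

Now let \(K=B\). For \(d=1\), isotropy is the same as symmetry, and we put
\(C_1=2\). Assume \(d\ge2\), and let \(\theta\) be uniform on the unit sphere.
Its first coordinate \(\theta^{(1)}\) has density
\(\varphi(a)=\varphi(0)(1-a^2)^{(d-3)/2}\) on \((-1,1)\), and direct
integration gives
\begin{equation}
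 \int_b^1a\varphi(a)\,da=\frac{(1-b^2)\varphi(b)}{d-1},\qquad0\le b<1.
 \label{eq:moment}
\end{equation}
If \(|y|=r\), then \(|y+\theta|\) has the law of \(s(r,\theta^{(1)})\), where
\(s(r,a)=\sqrt{1+r^2-2ra}\). For \(r>0\), we have \(s(r,a)\le1\) exactly when
\(a\ge r/2\). For \(0\le r\le1\), define
\begin{equation}
 (Ph)(r)=\int_{r/2}^1h(s(r,a))\,\varphi(a)\,da,\qquad
 \Gamma=\sum_{n\ge0}P^n1,\qquad C_d=\Gamma(0).
 \label{eq:profile}
\end{equation}
The operator \(P\) has norm \(1/2\) for the supremum norm. The series thus
converges uniformly, and \(\Gamma\) is the unique bounded solution of
\(\Gamma=1+P\Gamma\). In particular, \(C_d=1+\Gamma(1)/2\).

For \(y\ne0\), the law of \(|y+\theta|\) has no atoms. So a walk started at
\(y\ne0\), with steps distributed as \(\theta\), almost surely never lands on
the origin or on the unit sphere. For \(0<|y|\le1\), its mean exit time from
\(B\) is therefore \(\Gamma(|y|)\).

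We will show that this unit-step walk is extremal. The main point is that
\(\Gamma\) is non-increasing. This does not follow from stochastic
monotonicity, since one step can end near the centre only if it starts near
the boundary. Instead, we propagate a two-sided bound on the derivative.

\begin{lemma}[Monotone profile]\label{lem:monotone}
The function \(\Gamma\) is continuous and non-increasing on \([0,1]\).
\end{lemma}

\begin{proof}
Let \(\Gamma_0=1\) and \(\Gamma_{n+1}=1+P\Gamma_n\), so that \(\Gamma_n\)
increases uniformly to \(\Gamma\). It suffices to show that \(\Gamma_n\) is
continuously differentiable and
\begin{equation}
 0\le-\Gamma_n'(r)\le\Gamma_n(1)\,\varphi(r/2),\qquad0\le r\le1.
 \label{eq:induction}
\end{equation}
This holds for \(n=0\); assume it for \(n\). For \(|a|<1\), we have
\(s^2=(r-a)^2+1-a^2>0\), and \(\partial_rs=(r-a)/s\) is bounded by one in
absolute value. Leibniz's rule and dominated convergence show that
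\(\Gamma_{n+1}\) is continuously differentiable, with
\begin{equation}
 -\Gamma_{n+1}'(r)=\tfrac12\Gamma_n(1)\varphi(r/2)
 -\int_{r/2}^1\Gamma_n'(s)\,\frac{r-a}{s}\,\varphi(a)\,da.
 \label{eq:derivative}
\end{equation}
On the range of integration \(|r-a|\le a\). Since
\(a^2s^2-(r-a)^2=(1-a^2)\bigl(a^2-(r-a)^2\bigr)\), it follows that
\(|r-a|/s\le a\). Put \(\varphi^*=\max_{[0,1/2]}\varphi\). By
\eqref{eq:induction} and \eqref{eq:moment}, the integral in
\eqref{eq:derivative} has absolute value at most
\[
 \Gamma_n(1)\,\varphi^*\int_{r/2}^1a\varphi(a)\,da
 \le\frac{\varphi^*}{d-1}\,\Gamma_n(1)\,\varphi(r/2).
\]
For \(d\ge3\), we have \(\varphi^*=\varphi(0)\), so
\(\varphi^*/(d-1)=\int_0^1a\varphi(a)\,da\le1/2\). For \(d=2\), we have
\(\varphi^*=2/(\pi\sqrt3)<1/2\). In both cases \eqref{eq:derivative} lies
between \(0\) and \(\Gamma_n(1)\varphi(r/2)\). As
\(\Gamma_n(1)\le\Gamma_{n+1}(1)\), this proves \eqref{eq:induction} for
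\(n+1\).
\end{proof}

Monotonicity yields the exact worst case at every deployment error.

\begin{theorem}[Isotropic steps]\label{thm:isotropic}
Let \(d\ge2\) and \(0<|y|\le1\). Then
\begin{equation}
 \sup_{\mu\ \mathrm{isotropic}}\frac{u_{\mu,B}(y)}{u_{\mu,B}(0)}=\Gamma(|y|),
 \qquad\text{and hence}\qquad
 \sup_{\mu\ \mathrm{isotropic}}G(\mu,B)=C_d.
 \label{eq:isotropic}
\end{equation}
Both suprema are approached by steps uniform on the sphere of radius \(\rho\),
as \(\rho\downarrow1\).
\end{theorem}

\begin{proof}
Put \(h(z)=\Gamma(|z|)\one_B(z)\). We first show that
\begin{equation}
 \E[h(z+\rho\theta)]\le h(z)-1,\qquad z\in B,\quad\rho>1.
 \label{eq:super}
\end{equation}
For \(z=0\), the left side is zero and \(h(0)\ge1\). For \(|z|=r\in(0,1]\) and
\(0\le b\le1\),
\[
 \Pr(|z+\rho\theta|\le b)
 =\Pr\!\left(\theta^{(1)}\ge\frac1{2r}\Bigl(\rho+\frac{r^2-b^2}{\rho}\Bigr)\right).
\]
This is non-increasing in \(\rho\ge1\), because \(r^2-b^2\le1\le\rho^2\). By
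Lemma~\ref{lem:monotone}, \(h\) is a non-negative mixture of indicators of
centred closed balls of radius at most one. Hence
\(\E[h(z+\rho\theta)]\le\E[h(z+\theta)]=(P\Gamma)(r)=h(z)-1\), which is
\eqref{eq:super}.

If \(\mu\) is isotropic, Lemma~\ref{lem:long} shows that \(\hat\mu\) is a
mixture of uniform laws on spheres of radius greater than one. Averaging
\eqref{eq:super} and applying Lemma~\ref{lem:comparison} gives
\(u_{\hat\mu,B}\le h\). The upper bound now follows from \eqref{eq:long}.

For the lower bound, use the steps \(\rho\theta_1,\rho\theta_2,\ldots\), where
the \(\theta_i\) are independent copies of \(\theta\). For \(\rho>1\), we have
\(u(0)=1\). The walk from \(y\) with \(\rho=1\) almost surely exits without
ever landing on the unit sphere. Its exit time is thus the almost sure limit
of the exit times as \(\rho\downarrow1\), and Fatou's lemma gives
\(\liminf_{\rho\downarrow1}u(y)\ge\Gamma(|y|)\). The second identity follows
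from the first by Lemma~\ref{lem:monotone}.
\end{proof}

The constant has simple bounds in every dimension, and a closed form in
dimension three.

\begin{proposition}[Size of the isotropic constant]\label{prop:values}
For \(d\ge2\), let \(p_d=\Pr(\theta^{(1)}\ge1/2)\). Then
\begin{equation}
 1+\frac1{2(1-p_d)}\le C_d\le\frac3{2-p_d},
 \qquad 0<p_d\le(3/4)^{(d-1)/2}.
 \label{eq:values}
\end{equation}
Thus \(C_d>3/2\), and \(C_d\to3/2\) exponentially fast. Moreover,
\(C_3=\sec\frac12+\tan\frac12\).
\end{proposition}

\begin{proof}
The identity \(\Gamma(1)=1+(P\Gamma)(1)\) and Lemma~\ref{lem:monotone} give
\(1+p_d\Gamma(1)\le\Gamma(1)\le1+p_dC_d\). Together with
\(C_d=1+\Gamma(1)/2\), this yields the bounds on \(C_d\). By
\eqref{eq:moment},
\[
 p_d\le2\int_{1/2}^1a\varphi(a)\,da
 =2(3/4)^{(d-1)/2}\int_0^1a\varphi(a)\,da\le(3/4)^{(d-1)/2}.
\]

For \(d=3\), we have \(\varphi=1/2\). Changing variables from \(a\) to \(s\)
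turns \(\Gamma=1+P\Gamma\) into the equation
\(v(r)=r+\frac12\int_{1-r}^1v(s)\,ds\) for \(v(r)=r\Gamma(r)\). Equivalently,
\(v(0)=0\) and \(v'(r)=1+v(1-r)/2\). Let \(\gamma=\sec\frac12+\tan\frac12\).
Since \(\cos\frac12+\gamma\sin\frac12=\gamma\) and
\(\sin\frac12-\gamma\cos\frac12=-1\), the addition formulas show that
\[
 v(r)=2\cos(r/2)-2+2\gamma\sin(r/2)
\]
is a solution. The function \(v(r)/r\) is bounded, so it equals \(\Gamma(r)\)
on \((0,1]\) by uniqueness. Letting \(r\downarrow0\) gives \(C_3=\gamma\).
\end{proof}

Isotropy of the dynamics and of the region is therefore not enough to make the
current optimum the best deployment, in any dimension. When the shift length
slightly exceeds the tolerance, the current optimum fails at the first change.
A slightly displaced solution can survive that change almost half of the time.

\subsection{An upper bound for arbitrary dynamics}

For a Euclidean ball, the gain stays bounded without any symmetry of the
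steps. Boundedness follows from \citet{griffin2010}; the two reductions give
an explicit constant.

\begin{proposition}[Euclidean regions]\label{prop:euclidean}
For \(d\ge2\), we have \(3-1/d\le\sup_\mu G(\mu,B)\le10\).
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:long} and~\ref{lem:signs}, \(G(\mu,B)\le u_{\nu,2B}(0)\)
for a symmetric law \(\nu\) with \(\nu(B)=0\). Let
\(h(z)=(10-|z|^2)\one_{2B}(z)\), and take \(z\in2B\) and \(|x|>1\). If both
points \(z\pm x\) lie in \(2B\), the average of \(h(z\pm x)\) is
\(h(z)-|x|^2\). Otherwise it is at most \(5\). In both cases it is at most
\(h(z)-1\), so Lemma~\ref{lem:comparison} gives \(u_{\nu,2B}(0)\le10\).

For the lower bound, let \(s_1,\ldots,s_d\in\R^{d-1}\) be unit vectors with
pairwise inner products \(-1/(d-1)\). Put \(x_i=(a,\sqrt{1-a^2}\,s_i)\) and
\(y=(-1,0)\). For \(a<1\) close to one and \(i\ne j\),
\[
 |y+x_i|^2=2-2a<1,\qquad
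 |y+x_i+x_j|^2=1-2(1-a)\Bigl(2a-(1+a)\frac{d-2}{d-1}\Bigr)<1.
\]
These strict inequalities persist when all \(x_i\) are multiplied by some
\(\rho>1\). For steps uniform on \(\{\rho x_1,\ldots,\rho x_d\}\), we obtain
\(u(0)=1\) and \(u(y)\ge1+1+(1-1/d)\).
\end{proof}

For a general norm, we need to show that a walk with long steps escapes in
\(O(d/\log d)\) steps. For Gaussian vectors, a logarithmic saving of this kind
comes from the Dvoretzky--Rogers lemma \citep{milman1986}. Here the number of
steps is smaller than the dimension, and their sum need not be close to
Gaussian. We use a soft maximum of linear functionals, a device familiar from
the proof of the Sudakov--Fernique inequality by \citet{chatterjee2005}, and
index the functionals by the steps themselves. If the walk exits slowly, most
of these functionals are nearly zero on a typical step. We show that this
forces the soft maximum to drift upwards.

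\begin{lemma}[Escape with long steps]\label{lem:escape}
There is an absolute constant \(C\) with the following property. If \(d\ge2\)
and \(\nu\) is a symmetric law concentrated on \(\{1<\|x\|_K\le5\}\), then
\(u_{\nu,4K}(0)\le Cd/\log d\).
\end{lemma}

\begin{proof}
Let \(S_t\) have step law \(\nu\), let \(T\) be its exit time from \(4K\), and
put \(m=\E[T]\). We may assume \(m\ge10^7\). Set
\[
 \beta=\frac{\log m}{16},\qquad\varepsilon=\frac{648}{\sqrt m},
 \qquad\text{so that}\quad\varepsilon\le\frac14,\quad\beta^2\varepsilon\le1.
\]

\emph{Step 1: norming functionals.} Fix a sequence of linear functionals whose
pointwise supremum is \(\|\cdot\|_K\). For \(v\notin K\), let \(g_v\) be the
first one with \(g_v(v)>1\). This choice is measurable, and
\(|g_v(x)|\le\|x\|_K\) for all \(x\). The process
\(g_v(S_t)^2-t\int g_v^2\,d\nu\) is a martingale, and \(\|S_t\|_K\le9\) for
\(t\le T\). Optional stopping gives \(\int g_v^2\,d\nu\le81/m\). By Fubini's
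theorem and Markov's inequality, the set
\[
 A=\Bigl\{x\notin K:\int g_v(x)^2\,\nu(dv)\le\frac{324}{m}\Bigr\}
\]
has \(\nu(A)\ge3/4\).

\emph{Step 2: use of the dimension.} Let \(\Sigma=\int_Axx^\top\nu(dx)\), with
pseudoinverse \(\Sigma^+\). Almost every \(x\in A\) lies in the range of
\(\Sigma\), and
\(\int_Ax^\top\Sigma^+x\,\nu(dx)=\operatorname{rank}\Sigma\le d\). Hence
\[
 A'=\{v\in A\cap\operatorname{range}\Sigma:v^\top\Sigma^+v\le4d\}
\]
has \(\nu(A')\ge1/2\). By Cauchy--Schwarz, every linear functional \(g\)
satisfies
\begin{equation}
 g(v)^2\le4d\int_Ag^2\,d\nu,\qquad v\in A'.
 \label{eq:leverage}
\end{equation}

\emph{Step 3: the potential.} Define
\[
 \Phi(z)=\log\Bigl(\frac1{\nu(A')}\int_{A'}e^{\beta g_v(z)}\,\nu(dv)\Bigr).
\]
Then \(\Phi(0)=0\) and \(|\Phi(z)|\le\beta\|z\|_K\). Fix \(z\in4K\), and let
\(\pi\) be the probability measure on \(A'\) proportional to
\(e^{\beta g_v(z)}\nu(dv)\). Its density with respect to \(\nu\) is at most
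\(2e^{8\beta}=2\sqrt m\). Therefore
\begin{equation}
 \int g_w(x)^2\,\pi(dw)\le\varepsilon,\qquad x\in A.
 \label{eq:small}
\end{equation}
Let
\[
 Q(x)=\frac12\iint\bigl(g_v(x)-g_w(x)\bigr)^2\,\pi(dw)\,\pi(dv)
\]
be the variance of \(g_v(x)\) under \(\pi\). By \eqref{eq:small},
\(\beta^2Q\le1\) on \(A\).

To bound \(Q\) from below on average, apply \eqref{eq:leverage} to the
functional \(g_v-g_w\) at the point \(v\). This gives
\begin{equation}
 \int_AQ\,d\nu
 \ge\frac1{8d}\iint\bigl(g_v(v)-g_w(v)\bigr)^2\,\pi(dw)\,\pi(dv)
 \ge\frac{(1-\sqrt\varepsilon)^2}{8d}\ge\frac1{32d}.
 \label{eq:variance}
\end{equation}
The middle inequality uses \(g_v(v)>1\), the bound \eqref{eq:small} at
\(x=v\), and the triangle inequality in \(L^2(\pi(dw))\).

\emph{Step 4: the drift.} For every \(x\), symmetry in \(v\) and \(w\) gives
\begin{align*}
 \Phi(z+x)+\Phi(z-x)-2\Phi(z)
 &=\log\iint\cosh\bigl(\beta g_v(x)-\beta g_w(x)\bigr)\,\pi(dw)\,\pi(dv)\\
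 &\ge\log\bigl(1+\beta^2Q(x)\bigr).
\end{align*}
The last expression is non-negative everywhere, and is at least
\(\beta^2Q(x)/2\) on \(A\). Since \(\nu\) is symmetric, \eqref{eq:variance}
yields
\[
 \int\Phi(z+x)\,\nu(dx)-\Phi(z)\ge\frac{\beta^2}{4}\int_AQ\,d\nu
 \ge\frac{\beta^2}{128d},\qquad z\in4K.
\]
Stopping at \(T\wedge n\) and letting \(n\to\infty\), we obtain
\(m\beta^2/(128d)\le9\beta\), that is, \(m\log m\le18432\,d\). If
\(m\ge\sqrt d\), then \(m\le36864\,d/\log d\). Otherwise
\(m<\sqrt d\le d/\log d\).
\end{proof}

The two reductions extend the lemma to every step law.

\begin{theorem}[General upper bound]\label{thm:upper}
For \(d\ge2\), every symmetric convex body \(K\subset\R^d\), and every step
law \(\mu\),
\begin{equation}
 G(\mu,K)\le\frac{u_{\mu,2K}(0)}{u_{\mu,K}(0)}\le C\,\frac d{\log d}.
 \label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
If \(y\) and \(y+S_t\) lie in \(K\), then \(S_t\in2K\). This gives the first
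inequality. By \eqref{eq:long} with \(D=2K\), the middle ratio is at most
\(u_{\hat\mu,2K}(0)\). A step of norm at least five leaves \(2K\) from any of
its points. As in \citet{griffin2010}, we may therefore shorten all longer
steps radially to norm five without changing the exit time. Apply
Lemma~\ref{lem:signs} to the shortened law and the body \(2K\). It bounds
\(u_{\hat\mu,2K}(0)\) by \(u_{\nu,4K}(0)\), where \(\nu\) satisfies the
hypotheses of Lemma~\ref{lem:escape}.
\end{proof}

\subsection{A matching construction}

In the following example there are many constraints, and each step pushes hard
against one of them, always from the same side. The current optimum fails
immediately. A single displacement, however, creates room on that side of all
these constraints at once. The step directions are the quadratic-phase vectors
of \citet{alltop1980}, with one coordinate removed to make their mean zero.

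\begin{theorem}[General lower bound]\label{thm:lower}
For every \(d\ge160\) and \(\sigma>0\), there are a symmetric polytope
\(K\subset\R^d\) with at most \(d^2\) facets and a finitely supported law
\(\mu\), with mean zero and covariance \(\sigma^2I_d\), such that
\begin{equation}
 G(\mu,K)\ge\frac d{16000\log d}.
 \label{eq:lower}
\end{equation}
Consequently, \(\sup_{\mu,K}G(\mu,K)=\Theta(d/\log d)\).
\end{theorem}

\begin{proof}
By linear invariance, it is enough to obtain mean zero and a non-singular
covariance. Bertrand's postulate provides a prime \(p\) with
\(d/4\le p\le d/2\). Write \(\R^d=\mathbb C^{p-1}\times\R^k\), where
\(k=d-2p+2\ge2\), and give the first factor the real inner product
\(\langle z,w\rangle=\operatorname{Re}\sum_jz_j\overline{w_j}\).

\emph{Step 1: the directions.} With \(\omega=e^{2\pi i/p}\), let \(V\) consist
of the \(p^2\) unit vectors
\[
 v_{a,b}=(p-1)^{-1/2}\bigl(\omega^{aj^2+bj}\bigr)_{j=1}^{p-1},
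 \qquad a,b\in\mathbb Z/p\mathbb Z.
\]
Summing over \(b\) shows that \(\sum_{v\in V}v=0\). For \((a,b)\ne(0,0)\), the
Gauss sum \(\sum_{j=0}^{p-1}\omega^{aj^2+bj}\) has modulus \(0\) or
\(\sqrt p\). Hence vectors \(v,w\in V\) with different indices satisfy
\begin{equation}
 |\langle v,w\rangle|\le\frac{\sqrt p+1}{p-1}\le\frac2{\sqrt p}.
 \label{eq:coherence}
\end{equation}
Since \(p\) is odd, the \(2(p-1)\) characters
\((a,b)\mapsto\omega^{\pm(aj^2+bj)}\), \(1\le j<p\), are distinct and so
linearly independent. Thus only \(z=0\) is orthogonal to all of \(V\), and
\(V\) spans \(\mathbb C^{p-1}\) over \(\R\).

\emph{Step 2: the region and the dynamics.} Define
\[
 K=\bigl\{(z,h):\|h\|_\infty\le1,\ \
 |\langle z,w\rangle+h_1|\le1\text{ for all }w\in V\bigr\}.
\]
This is a symmetric polytope with at most \(2p^2+2k\le d^2\) facets. Let
\(\xi_t=(\frac32v_t,\eta_t)\), where \(v_t\) is uniform on \(V\), \(\eta_t\)
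is uniform on \(\{-p^{-2},p^{-2}\}^k\), and all these variables are
independent. The steps have mean zero and non-singular covariance. The vector
\(\xi_1\) violates the constraint indexed by \(v_1\), so \(u(0)=1\).

\emph{Step 3: a long-lived deployment.} Let \(y=(0,-\frac34e_1)\) and
\(n=\lfloor p/(2000\log p)\rfloor\). We claim that \(\Pr(\tau_y>n)\ge1/2\),
and may assume \(n\ge1\). For \(w\in V\), put
\[
 W_t(w)=\sum_{i\le t}\langle v_i,w\rangle\,\one\{v_i\ne w\}.
\]
The summands are independent with mean \(-p^{-2}\). By \eqref{eq:coherence},
they lie in an interval of length \(4/\sqrt p\). We use the maximal form of
the inequality of \citet{hoeffding1963}: for \(n\) independent centred
summands, each confined to an interval of length \(\ell\), some partial sum
exceeds \(\lambda\) in absolute value with probability at most
\(2\exp(-2\lambda^2/(n\ell^2))\). It gives
\[
 \Pr\Bigl(\max_{t\le n}|W_t(w)+tp^{-2}|>\tfrac18\Bigr)
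 \le2e^{-p/(512n)}\le2p^{-3}.
\]
Thus, with probability at least \(1-2/p-n^2/(2p^2)\ge1/2\), none of these
\(p^2\) events occurs and \(v_1,\ldots,v_n\) are distinct.

On that event, fix \(t\le n\) and write \(y+S_t=(z,h)\). Then
\(\|h\|_\infty\le\frac34+np^{-2}\le1\). For each \(w\in V\),
\[
 \langle z,w\rangle+h_1
 =\Bigl(-\tfrac34+\tfrac32\one\bigl\{w\in\{v_1,\ldots,v_t\}\bigr\}\Bigr)
 +\tfrac32W_t(w)+\sum_{i\le t}\eta_{i,1}.
\]
The first term is \(\pm\frac34\), so the total has absolute value at most
\(\frac34+\frac3{16}+\frac52np^{-2}\le1\). This proves the claim. Finally,
\[
 u(y)\ge\frac{n+1}2\ge\frac p{4000\log p}\ge\frac d{16000\log d}.\qedhere
\]
\end{proof}

The example has no drift, a single peak with a symmetric convex acceptance
region, and the first two moments of the Gaussian model. These properties
alone thus give no dimension-free guarantee for the current optimum.

\begin{remark}
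Attach fair signs to the steps of this example, and call the resulting law
\(\nu\). Then \(u_{\nu,K}(0)=1\), while Lemma~\ref{lem:signs} gives
\(u_{\nu,2K}(0)\ge d/(16000\log d)\). The second inequality in
\eqref{eq:upper} therefore has the optimal order even for symmetric steps. In
particular, a dimension-free bound such as Theorem~\ref{thm:symmetric} cannot
be obtained by comparing the exit times from \(K\) and \(2K\).
\end{remark}

\begin{remark}
The extremal examples have \(u(0)=1\), but short lifetimes are not essential.
If the optimum moves only with probability \(q\) at each change, then \(u\) is
divided by \(q\) and \(G\) is unchanged. The same gains occur with arbitrarily
long expected lifetimes.
\end{remark}

\section{Sequential deployment analysis}\label{sec:deployment}

The sequential experiment of \citet{novoa2026} keeps each solution until it
fails and then reoptimizes for the current environment. We now compare this
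policy, with exact reoptimization, against every policy that does not see the
future.

A \emph{causal policy} holds an acceptable solution \(x_t\) at each time \(t\).
It chooses \(x_t\) using \(c_0,\ldots,c_t\), the law \(\mu\), and randomness
independent of the steps. It may replace a solution that has not yet failed.
Let \(N_n\) count the times \(t\in\{1,\ldots,n\}\) with \(x_t\ne x_{t-1}\).

\begin{proposition}[Redeployment rates]\label{prop:sequential}
Let \(M=\sup_yu(y)\). Every causal policy satisfies \(\E[N_n]\ge n/M-1\). The
policy that waits for failure and always deploys with displacement \(y\) has
\(\E[N_n]/n\to1/u(y)\). Hence redeploying the current optimum at each failure
has a long-run rate equal to \(G(\mu,K)\) times the infimum over causal
policies.
\end{proposition}

\begin{proof}
Put \(Y_t=c_t-x_t\in K\). Then
\(u(Y_{t+1})\le u(Y_t+\xi_{t+1})+M\one\{x_{t+1}\ne x_t\}\). By
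Lemma~\ref{lem:comparison}, the first term on the right has mean
\(\E[u(Y_t)]-1\). Summing over \(t\) gives
\(0\le\E[u(Y_n)]\le M-n+M\E[N_n]\). For a fixed displacement, the successive
lifetimes are independent copies of \(\tau_y\), and the elementary renewal
theorem gives the limit.
\end{proof}

\begin{table}[ht]
\caption{Worst-case displacement gain, which is also the worst-case ratio of
redeployment rates. The first row follows from the argument of
\citet{novoa2026}. The intervals for \(C_2\) and \(C_{10}\) evaluate
\eqref{eq:values}; the series \eqref{eq:profile} gives the exact values.}
\label{tab:summary}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Steps & Acceptance region & Worst-case gain\\
\midrule
Centred Gaussian & any symmetric convex body & \(1\)\\
Isotropic & ball, \(d=2\) & \(C_2\in[1.75,1.80]\)\\
Isotropic & ball, \(d=3\) & \(C_3=1.6857\ldots\)\\
Isotropic & ball, \(d=10\) & \(C_{10}\in[1.531,1.546]\)\\
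Isotropic & ball, \(d\to\infty\) & \(3/2\)\\
Symmetric & any symmetric convex body & \(2\)\\
Arbitrary & ball, \(d\ge2\) & between \(3-1/d\) and \(10\)\\
Arbitrary & worst symmetric convex body & \(\Theta(d/\log d)\)\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the results. For instance, take a spherical
region in dimension ten, as in that experiment. Under Gaussian steps, no causal
policy redeploys less often in the long run than exact reoptimization at each
failure. Under suitable shifts of fixed length, a displaced deployment saves
more than \(34\%\) of the redeployments. Under no isotropic law can any causal
policy save \(36\%\).

\section{Concluding remarks}\label{sec:conclusion}

The exact optimality of the current optimum does not extend from Gaussian to
general isotropic dynamics. It holds up to the factor \(C_d\) under isotropy
and up to the factor \(2\) under symmetry, and neither constant can be
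lowered. An unbounded gain requires both asymmetric steps and a
non-ellipsoidal region, and its largest possible order is \(d/\log d\).

Two quantitative questions remain. We have not found the exact constant for
arbitrary steps in a Euclidean ball, and the absolute constants in
Theorems~\ref{thm:upper} and~\ref{thm:lower} are far apart, so those two
results are informative only asymptotically. All the bounds assume independent,
identically distributed steps and one acceptance region of fixed shape.
Correlated shifts, changing peak heights, and several peaks lie outside this
analysis.

\end{document}
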